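# An elementary proof of the oracle inequality for out-of-fold selection with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-effects extreme gradient boosting (MEXGB) chooses among candidate models by their held-out loss. Olaniran et al. (2026) justify this choice with an oracle inequality, which they deduce from Hoeffding's inequality. We give a short proof that assumes no concentration inequality. Its only substantial tool is the inequality of arithmetic and geometric means, applied twice to one product over subjects. It needs no bound on a moment generating function, no differentiation and no optimisation over a parameter. The argument covers unbalanced designs and arbitrary dependence within subjects, and it yields a strictly smaller remainder than the original theorem. A two-candidate example shows that the leading constant cannot be reduced.

**Keywords:** Arithmetic–geometric mean inequality, Hold-out selection, Longitudinal data, Oracle inequality

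## 1 Introduction

Prediction models for longitudinal data are often tuned by withholding some measurements from each subject and keeping the candidate that predicts them best. An oracle inequality limits how far the risk of the selected candidate can exceed that of the best candidate, called the oracle. Theorem 1 of Olaniran et al. (2026), the principal guarantee for MEXGB, bounds this excess by a term of order $\{\log(\text{number of candidates})/n\}^{1/2}$ for $n$ subjects.

Their proof shows that the held-out loss of every candidate is close to its expectation, and the analytic work is done by Hoeffding's inequality. Selection, however, depends only on the signs of differences between losses. The probability of a wrong sign is easier to bound than the probability of a general deviation.

Our proof has three steps.

1. Compare a candidate with the oracle, subject by subject. After conditioning and scaling, the differences in loss are independent variables $X_i\in[-1,1]$ whose means average to some $\Delta\ge0$. The candidate can be selected only if $\sum_iX_i\le0$.
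2. Form the product $\prod_i(1-\Delta X_i)$. By the inequality of arithmetic and geometric means (AM–GM), it is at least $(1-\Delta^2)^{n/2}$ whenever $\sum_iX_i\le0$.
3. By AM–GM again, its expectation is at most $(1-\Delta^2)^n$. The candidate is therefore selected with probability at most $(1-\Delta^2)^{n/2}$. Summing over the poor candidates gives the theorem.

Section 2 describes earlier arguments and what we take from them. Section 3 fixes the setting, and Section 4 states the results. Section 5 compares the proofs, and Section 6 concludes. Complete proofs are given in Appendix A.

## 2 Related work

***Selection from a finite class.*** The proof of Olaniran et al. (2026) applies the textbook uniform-convergence argument (Shalev-Shwartz and Ben-David 2014, Chapter 4) to subject totals. The simplest earlier argument known to us compares each candidate with the oracle and then uses Hoeffding's inequality and a union bound. We call this the *paired proof*. Versions of it appear in best-arm identification (Bubeck et al. 2011) and in classification (Hanneke and Moran 2026, Theorem 6). Blanchard and Massart (2006) combine the same pairing with Bernstein's inequality to obtain faster rates under a variance condition.

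***Proofs of the tail bound.*** The classical proofs (Chernoff 1952; Hoeffding 1963) bound an exponential moment and optimise its parameter. They reach the sub-Gaussian form through one of two estimates,

$$
\log(1-p+pe^{\lambda})-p\lambda\le\frac{\lambda^2}{8}
\qquad\text{or}\qquad
\mathrm{kl}(q\,\|\,p)\ge2(q-p)^2, \tag{1}
$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. These are the core of Hoeffding's lemma and Pinsker's inequality, respectively, and each is usually proved by a separate calculus argument. Mulzer (2018) surveys the alternatives. The arguments of Steinke and Ullman (2017) and Kuszmaul (2025) avoid exponential moments, but they lose a constant factor in the exponent and so do not recover the theorem as stated.

***Products of affine factors.*** Our product is the capital of a gambler who stakes a fixed fraction in each round (Kelly 1956). Waudby-Smith and Ramdas (2024) and Jang et al. (2023) use such products to obtain concentration bounds, and the latter recover relative-entropy bounds by bounding the capital from below. For binary variables, related products underlie the proof of Impagliazzo and Kabanets (2010) and the encoding argument in Mulzer (2018, Section 3.4). The expression $(1-\Delta^2)^{n/2}$ and its exponential upper bound are also familiar from the analysis of AdaBoost (Freund and Schapire 1997).

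***Contribution of this work.*** The pairing and the product are borrowed, and the use of AM–GM to handle unequal means is due to Hoeffding. The inequality in Lemma 1 below is also known. It is the case of Hoeffding (1963, Theorem 1) in which the threshold is the midpoint of the range, and our product corresponds to his optimal parameter. Our contribution is the observation that the oracle inequality, with its exact constant, requires only this case. At the midpoint, both estimates of the product are powers of the same number, so the case can be proved in two displays and (1) is not needed.

## 3 Methods

### 3.1 Model specification

There are $n$ independent subjects, and subject $i$ has measurements $(\mathbf x_{ij},\mathbf z_{ij},y_{ij})$, $j=1,\dots,n_i$. The three entries are the predictors, the random-effects design vector and the response. Subjects may have different distributions, and the measurements of one subject may be dependent in any way.

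Fix a non-empty fold $\mathcal F_v$ of index pairs $(i,j)$, and write $\mathcal D^{(-v)}$ for the remaining measurements. If the fold is drawn at random independently of the data, we condition on it.

### 3.2 Out-of-fold selection

Each candidate $\mathfrak f$ in a finite set $\mathcal G$ predicts a held-out response by $\tilde o_{ij}+\hat{\mathfrak f}^{(-v)}(\mathbf x_{ij})$. Here $\hat{\mathfrak f}^{(-v)}$ is the fold model and $\tilde o_{ij}$ is the random-effect offset, evaluated at $\mathbf z_{ij}$. The loss on subject $i$ is

$$
S_i(\mathfrak f)=\sum_{j:\,(i,j)\in\mathcal F_v}\bigl\{y_{ij}-\tilde o_{ij}-\hat{\mathfrak f}^{(-v)}(\mathbf x_{ij})\bigr\}^2,
$$

with an empty sum equal to zero. The out-of-fold loss and the conditional risk are

$$
\widehat{\mathcal L}_v(\mathfrak f)=\sum_{i=1}^nS_i(\mathfrak f),
\qquad
R_v(\mathfrak f)=\frac{\mathbb E\{\widehat{\mathcal L}_v(\mathfrak f)\mid\mathcal D^{(-v)}\}}{|\mathcal F_v|}.
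$$

The selected candidate $\hat{\mathfrak f}$ minimises $\widehat{\mathcal L}_v$ over $\mathcal G$, with ties broken by any measurable rule. Our hypotheses are those of the original theorem.

**Assumption 1** (i) The fold models and the rules giving the offsets are determined by $\mathcal D^{(-v)}$. (ii) Every held-out squared error lies in $[0,B]$, where $B>0$. (iii) No subject has more than $m_{\max}$ measurements in $\mathcal F_v$.

## 4 Theoretical properties

### 4.1 The oracle inequality

**Theorem 1** (Oracle inequality) *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\epsilon=\{1-(\delta/|\mathcal G|)^{2/n}\}^{1/2}$. With probability at least $1-\delta$, both conditionally on $\mathcal D^{(-v)}$ and unconditionally,*

$$
R_v(\hat{\mathfrak f})-\min_{\mathfrak f\in\mathcal G}R_v(\mathfrak f)
\;\le\;\frac{Bm_{\max}n}{|\mathcal F_v|}\,\epsilon
\;\le\;\frac{2Bm_{\max}n}{|\mathcal F_v|}\sqrt{\frac{\log(|\mathcal G|/\delta)}{2n}}. \tag{2}
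$$

Theorem 1 of Olaniran et al. (2026) is the outer inequality with the larger quantity $\log(2|\mathcal G|/\delta)$ in place of $\log(|\mathcal G|/\delta)$, so it follows at once. Since $\epsilon<1$, the middle term is also always smaller than the trivial bound $B$ when every subject contributes $m_{\max}$ held-out measurements.

**Example 1** Take $n=50$ subjects with $m_{\max}$ held-out measurements each, $|\mathcal G|=101$ and $\delta=0.05$. The original remainder is about $0.576B$, and the middle term of (2) is about $0.512B$.

### 4.2 Sharpness

The next result shows that the short argument loses nothing in the leading constant. It plays no part in the proof of Theorem 1.

**Proposition 1** (Optimality of the leading constant) *For every $c\in(0,2)$ there are $n$, $\delta\in(0,1)$ and a problem satisfying Assumption 1 in which, with probability greater than $\delta$,*

$$
R_v(\hat{\mathfrak f})-\min_{\mathfrak f\in\mathcal G}R_v(\mathfrak f)
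>\frac{cBm_{\max}n}{|\mathcal F_v|}\sqrt{\frac{\log(2|\mathcal G|/\delta)}{2n}}. \tag{3}
$$

## 5 Discussion

***Comparison of the proofs.*** The earlier proofs are brief on the page because they quote Hoeffding's inequality, so we compare the arguments with that inequality proved. All three then use conditional independence, elementary convexity, Markov's inequality and a union bound. Table 1 lists what each needs in addition.

**Table 1** Further steps in a complete proof of the oracle inequality.

| Step | Original proof | Paired proof | Present proof |
|---|---|---|---|
| Control both tails of every candidate's loss | yes | no | no |
| Convert uniform deviations into excess risk | yes | no | no |
| Bound a family of exponential moments | yes | yes | no |
| Prove one of the two-variable estimates (1) | yes | yes | no |
| Optimise a free parameter | yes | yes | no |

The first inequality in (2) is obtained without logarithms or derivatives. The bound $1-e^{-u}\le u$ is used only at the end, to put the remainder in its original form.

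***Limitations.*** Like the original, Theorem 1 concerns a single fold. It does not cover selection by the loss summed over all folds, or offsets that were computed using held-out responses. Bounded squared errors are also incompatible with the non-degenerate Gaussian errors of the MEXGB working model. We have therefore stated the result for arbitrary independent subjects, which is the setting that the original proof actually uses. The consistency results and lower bounds of Olaniran et al. (2026) are separate from the oracle inequality and are not treated here.

## 6 Conclusion

Out-of-fold selection can prefer a candidate to the oracle only when a sum of bounded differences has the wrong sign. Two applications of AM–GM bound the probability of this event. This proves the MEXGB oracle inequality from first principles, under the same hypotheses and with a smaller remainder.

## Appendix A Proofs

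We use AM–GM in its weighted form: $\prod_ka_k^{w_k}\le\sum_kw_ka_k$ for $a_k>0$ and weights $w_k\ge0$ that sum to one.

### A.1 Auxiliary result

**Lemma 1** (Probability of the wrong sign) *Let $X_1,\dots,X_n$ be independent with values in $[-1,1]$, and suppose that $\Delta=n^{-1}\sum_i\mathbb EX_i\ge0$. Then $\mathbb P(\sum_iX_i\le0)\le(1-\Delta^2)^{n/2}$.*

*Proof* If $\Delta=1$, every $X_i$ equals one almost surely and the probability is zero. Suppose that $\Delta<1$, and let $W=\prod_i(1-\Delta X_i)>0$. By AM–GM with weights $(1\pm X_i)/2$,

$$
1-\Delta X_i=\frac{1+X_i}{2}(1-\Delta)+\frac{1-X_i}{2}(1+\Delta)
\;\ge\;(1-\Delta^2)^{1/2}\Bigl(\frac{1-\Delta}{1+\Delta}\Bigr)^{X_i/2}.
$$

The ratio on the right is at most one, so multiplying over $i$ shows that $W\ge(1-\Delta^2)^{n/2}$ whenever $\sum_iX_i\le0$. Using this bound, then independence, then AM–GM with equal weights, we obtain

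$$
(1-\Delta^2)^{n/2}\,\mathbb P\Bigl(\sum_iX_i\le0\Bigr)
\;\le\;\mathbb EW
\;=\;\prod_{i=1}^n(1-\Delta\,\mathbb EX_i)
\;\le\;(1-\Delta^2)^n.
$$

Division by $(1-\Delta^2)^{n/2}$ completes the proof. □

### A.2 Proof of the oracle inequality

*Proof of Theorem 1* Work conditionally on $\mathcal D^{(-v)}$. The law of the data is a product over subjects, and conditioning on a part of each factor leaves a product. The held-out blocks of the subjects therefore remain independent, and by Assumption 1 each $S_i(\mathfrak f)$ is a fixed function of block $i$ with values in $[0,Bm_{\max}]$.

Fix a minimiser $\mathfrak f^\star$ of $R_v$. For each $\mathfrak f\in\mathcal G$, the variables $X_i=\{S_i(\mathfrak f)-S_i(\mathfrak f^\star)\}/(Bm_{\max})$ are independent and lie in $[-1,1]$. Their means average to

$$
\Delta_{\mathfrak f}=\frac{|\mathcal F_v|}{Bm_{\max}n}\bigl\{R_v(\mathfrak f)-R_v(\mathfrak f^\star)\bigr\}\ge0.
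$$

The event $\hat{\mathfrak f}=\mathfrak f$ implies $\sum_iX_i\le0$. Hence, by Lemma 1,

$$
\mathbb P\bigl(\Delta_{\hat{\mathfrak f}}>\epsilon\mid\mathcal D^{(-v)}\bigr)
\le\sum_{\mathfrak f:\,\Delta_{\mathfrak f}>\epsilon}(1-\Delta_{\mathfrak f}^2)^{n/2}
\le|\mathcal G|(1-\epsilon^2)^{n/2}=\delta.
$$

This proves the first inequality in (2) conditionally, and taking expectations removes the conditioning. The second follows from $\epsilon^2=1-e^{-u}\le u$ with $u=(2/n)\log(|\mathcal G|/\delta)$. □

### A.3 Proof of the sharpness result

*Proof of Proposition 1* Since $4/c^2>1$, we can fix a small $\Delta\in(0,1)$ with $-\log(1-\Delta^2)<4\Delta^2/c^2$. Let $n$ be odd. Give each subject one held-out response, Bernoulli with mean $(1-\Delta)/2$ and independent of all other data. Take zero offsets and two candidates that predict the constants $0$ and $1$. Then $B=m_{\max}=1$ and $|\mathcal F_v|=n$, and the risk of the constant $1$ exceeds that of the constant $0$ by $\Delta$.

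The constant $1$ is selected if exactly $(n+1)/2$ responses equal one. A central binomial coefficient is at least $2^n/(n+1)$, so this event has probability

$$
\binom{n}{(n+1)/2}2^{-n}(1-\Delta)(1-\Delta^2)^{(n-1)/2}
\;>\;\frac{1-\Delta}{n+1}(1-\Delta^2)^{n/2}=:\delta_n.
$$

With $\delta=\delta_n$, the right-hand side of (3) is $c\{\log(4/\delta_n)/(2n)\}^{1/2}$. This converges to $(c/2)\{-\log(1-\Delta^2)\}^{1/2}<\Delta$. Hence (3) holds with probability greater than $\delta_n$ for all large odd $n$. □
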